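# SIMULATING VERVAAT PERPETUITIES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vervaat perpetuity with parameter $\beta>0$ is $1+W_1+W_1W_2+\cdots$, where the $W_i$ are independent copies of $U^{1/\beta}$ and $U$ is uniform $[0,1]$. We give a short proof of Devroye's theorem that it can be generated exactly. For $\beta<1$, the generator is a single loop with a geometric number of passes, and larger parameters are handled by summation. With exact real arithmetic and powers at unit cost, the expected time is $O(1+\beta)$. If only uniform variates, additions, multiplications and comparisons are allowed, it is $O(\beta+1/\beta)$.

**Keywords and phrases.** Random variate generation. Perpetuities. Dickman distribution. Size bias. Acceptance-complement method. Expected time analysis.

**Mathematics Subject Classifications:** Primary 65C10. Secondary 60E07, 65C05.

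## Introduction

Fix $\beta>0$, and let $W_1,W_2,\ldots$ be independent copies of $W=U^{1/\beta}$, where $U$ is uniform $[0,1]$. The Vervaat perpetuity (Vervaat, 1979) is

$$Y=1+W_1+W_1W_2+W_1W_2W_3+\cdots .$$

Devroye (2001) proved that $Y$ can be generated exactly, in a time that is almost surely finite for all $\beta>0$ and has finite mean for $\beta>5/3$ (his Theorem C2). He also stated that uniform variates, additions, multiplications and comparisons suffice for exact generation. His proof combines rejection with numerical Fourier inversion and explicit error and tail bounds. We obtain all these conclusions with a different generator, whose expected time is finite for every $\beta>0$.

Several other proofs are known. Fill and Huber (2010) apply dominated coupling from the past to the chain $x\mapsto W(1+x)$. They construct a monotone coupler and a dominating random walk, run the walk backwards, impute the driving variables, and bound the expected time for every $\beta$ by a supermartingale argument. Devroye and Fawzi (2010) refine this approach for $\beta=1$, and Cloud and Huber (2017) reduce its expected time to $O(\beta\log\beta)$ as $\beta\to\infty$. Dassios, Qu and Lim (2019) use a marked renewal representation of a Lévy process. The closest work to ours is that of Chi (2012). He generates a nonnegative infinitely divisible variable from its conditional law on an interval $[0,r]$, by applying rejection to an integral series for the density. The idea of building the whole law from its part near the origin is taken from there.

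Our simplification comes from changing the Markov chain. We exhibit a chain that preserves the law of $Y-1$ and, for $\beta<1$, restarts with probability $1-\beta$ *whatever its current state*. The stationary law of such a chain is reached exactly after a geometric number of steps from a restart. No dominating process, time reversal, rejection envelope or first passage distribution is needed, and the time analysis reduces to the mean of a geometric variable.

The ingredients are known. Part A of Lemma P1 below underlies the coupler of Fill and Huber, and part B is the classical size-bias identity for these laws (see Arratia and Goldstein, 2010, Example 7a). Replacing a rejected value by a draw from an easy part of the target is the acceptance-complement method of Kronmal and Peterson (1981); see also Devroye (2026). Geometric stopping is the multigamma coupler of Murdoch and Green (1998), which Knape and Neininger (2012) applied to a perpetuity with bounded support. What we have not found elsewhere is the chain that combines these ideas, identity (1). The proofs below do not rely on any of the cited papers.

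We write $Z=Z_\beta=Y-1$. As in Devroye (2001), real numbers are stored exactly, and a uniform variate, an arithmetic operation or a comparison costs one time unit. Computing a power also costs one unit, until the refinement in which powers are eliminated. In the algorithms, every evaluation of $U$, $U'$, $U''$ (all uniform $[0,1]$) or of $W$ is a new independent draw.

## Basic properties of Vervaat perpetuities

Since $\mathbb{E}W=\beta/(\beta+1)<1$, the series for $Z$ has finite mean and converges almost surely. Factoring out $W_1$ shows that $Z\stackrel{\mathcal L}{=}WY$, with $W$ and $Y$ independent.

**LEMMA P1.** *For every $\beta>0$, $Z$ has a density $f$ with the following properties.*

*A. On $(0,1)$, $f$ is a constant multiple of the density $\beta x^{\beta-1}$ of $W$.*

*B. If $U$ is independent of $Z$, then $Z+U$ has density $xf(x)/\beta$.*

PROOF. Given $Y$, the product $WY$ has density $\beta x^{\beta-1}Y^{-\beta}$ on $(0,Y)$ and distribution function $\min(1,(x/Y)^\beta)$. Taking expectations, we get, for $x>0$,

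$$f(x)=\beta x^{\beta-1}\,\mathbb{E}\{Y^{-\beta}\mathbb{1}_{[Y>x]}\},\qquad
\mathbb{P}\{Z\le x\}=\mathbb{P}\{Y\le x\}+x^{\beta}\,\mathbb{E}\{Y^{-\beta}\mathbb{1}_{[Y>x]}\}.$$

As $Y\ge1$, the first formula gives A. The two formulas together give

$$\frac{xf(x)}{\beta}=\mathbb{P}\{Z\le x\}-\mathbb{P}\{Y\le x\}=\mathbb{P}\{x-1<Z\le x\},$$

which is the density of $Z+U$ at $x$. $\square$

**LEMMA P2.** *The sum of $k$ independent copies of $Z_b$ is distributed as $Z_{kb}$.*

PROOF. The variables $-\log W_i$ are independent exponentials of rate $\beta$. Hence $Z_\beta$ is the sum of $e^{-t}$ over the points $t$ of a Poisson process of rate $\beta$ on $(0,\infty)$. The union of $k$ independent Poisson processes of rate $b$ is a Poisson process of rate $kb$. $\square$

## The acceptance-complement loop

Let $\beta<1$. By part B, adding a uniform variate to $Z$ multiplies its density by $x/\beta$. Above $1$, we can undo the factor $x$ by keeping the sum with probability $1/x$. Below $1$, part A says that a copy of $W$ already has the right shape. This suggests the following procedure.

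```
procedure SMALL(β)          (0 < β < 1; W is distributed as U^(1/β))
  X ← W
  while U < β do
    X ← X + U'
    if X < 1 or X·U'' > 1 then X ← W
  return X
```

**LEMMA A1.** *For $0<\beta<1$, the value returned by* SMALL$(\beta)$ *is distributed as $Z_\beta$.*

PROOF. Let $\mu$ and $\nu$ be the laws of $Z$ and $W$, and let $\mu_+$ be the restriction of the measure $\mu$ to $[1,\infty)$. Let $T$ be the Markov operator of one pass through the body of the loop: if $X$ enters with law $\lambda$, it leaves with law $T\lambda$. We claim that

$$\mu=(1-\beta)\,\nu+\beta\,T\mu. \tag{1}$$

Suppose that $X$ enters with law $\mu$. After the addition, it has density $xf(x)/\beta$, by part B of Lemma P1. A value $x$ is then kept with probability $\mathbb{1}_{[x\ge1]}/x$, and is otherwise replaced by an independent $W$. Thus $T\mu$ equals $\mu_+/\beta$ plus a multiple of $\nu$, and the right side of (1) has the form $\mu_++c\nu$. By part A, the left side has the form $\mu_++c'\nu$. Both sides have total mass one, so $c=c'$, which proves (1).

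Since $T$ is linear, substituting (1) into itself gives

$$\mu=\sum_{j=0}^{n-1}(1-\beta)\beta^j\,T^j\nu+\beta^n\,T^n\mu .$$

The last term has total mass $\beta^n\to0$, so $\mu=\sum_{j\ge0}(1-\beta)\beta^j\,T^j\nu$. This is the law of the returned value, because $X$ starts with law $\nu$, and the number of passes equals $j$ with probability $(1-\beta)\beta^j$, independently of the initial value and of the draws inside the body. $\square$

## The full algorithm

For arbitrary $\beta>0$, we halve the parameter until it is at most $1/2$, and add up the pieces.

```
b ← β, k ← 1
while b > 1/2 do  b ← b·(1/2), k ← k + k
Y ← 1
repeat k times:  Y ← Y + SMALL(b)
return Y
```

To generate $Z$ instead of $Y$, start the sum at $0$.

## Complexity

**THEOREM T1.** *For every $\beta>0$, the full algorithm halts with probability one and returns a variate distributed exactly as the Vervaat perpetuity $Y$. If powers cost one time unit, its running time $C$ satisfies $\mathbb{E}\{C\}=O(1+\beta)$, uniformly over $\beta>0$.*

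PROOF. The set-up ends after $\log_2k$ rounds with $kb=\beta$ and $b\le1/2$, so exactness follows from Lemmas A1 and P2. Either $k=1$ or $b>1/4$, and therefore $k\le\max(1,4\beta)$. Each of the $k$ calls makes on average $b/(1-b)\le1$ passes, and each pass takes bounded time. Thus $\mathbb{E}\{C\}=O(k)$, and in particular $C<\infty$ almost surely. $\square$

REMARK: THE LINEAR BOUND. We claim no novelty for the order $O(1+\beta)$. By Lemma P2, it can be had from any generator that is uniformly fast for small parameters. The gain here is in the simplicity of the generator and its proof.

## Refinement: Without powers

The only step that goes beyond additions, multiplications and comparisons is the generation of $W\stackrel{\mathcal L}{=}U^{1/b}$ inside SMALL$(b)$. Since $b<1$, we can use the familiar fact that a geometric sum of independent exponentials is exponential.

```
W ← U
while U' > b do  W ← W·U''
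return W
```

**THEOREM T2.** *Generate every $W$ in this way. Then, for every $\beta>0$, the full algorithm is exact and uses only uniform variates, additions, multiplications and comparisons. Its running time satisfies $\mathbb{E}\{C\}=O(\beta+1/\beta)$, uniformly over $\beta>0$.*

PROOF. The product has $j+1$ factors with probability $b(1-b)^j$, $j\ge0$. A product of $j+1$ independent uniforms has density $(\log(1/x))^j/j!$ on $(0,1)$, since its negative logarithm is gamma $(j+1)$. The returned value therefore has density

$$\sum_{j\ge0}b(1-b)^j\,\frac{(\log(1/x))^j}{j!}=b\,x^{b-1},\qquad 0<x<1,$$

as required. Each request for a $W$ takes expected time $O(1/b)$, conditionally on everything that precedes it. A call of SMALL$(b)$ makes one initial request and at most one per pass, so the expected total number of requests is at most $2k$. Hence $\mathbb{E}\{C\}=O(k/b)$. Finally, $k/b=1/\beta$ if $\beta\le1/2$, and $k/b=\beta/b^2<16\beta$ otherwise. $\square$

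## Extensions

Lemma A1 uses nothing about $Z$ beyond the two properties in Lemma P1. Let $Z\ge0$ now be any infinitely divisible variable with law $\mu$ such that

$$\mathbb{E}\{e^{-sZ}\}=\exp\left(-\int_0^\infty(1-e^{-sx})\,\Lambda(dx)\right),\qquad m\stackrel{\text{def}}{=}\int_0^\infty x\,\Lambda(dx)\in(0,1).$$

Let $D$ be independent of $Z$ with law $x\Lambda(dx)/m$. Differentiating in $s$ gives $\mathbb{E}\{Ze^{-sZ}\}=m\,\mathbb{E}\{e^{-s(Z+D)}\}$, so $Z+D$ has law $x\mu(dx)/m$. Let $W$ be distributed as $Z$ given $Z<1$, an event of positive probability because $\mathbb{E}Z=m<1$.

If generators for $D$ and this $W$ are available, then SMALL, with $m$ in place of $\beta$ and $D$ in place of $U'$, returns $Z$ exactly after $m/(1-m)$ passes on average. The proof is that of Lemma A1. This gives a version of Chi's reduction without a rejection loop, in the case where the conditioning level exceeds the mean.

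## References

R. Arratia and L. Goldstein, "Size bias, sampling, the waiting time paradox, and infinite divisibility: when is the increment independent?," arXiv:1007.3910, 2010.

Z. Chi, "On exact sampling of nonnegative infinitely divisible random variables," *Advances in Applied Probability*, vol. 44, pp. 842–873, 2012.

K. Cloud and M. Huber, "Fast perfect simulation of Vervaat perpetuities," *Journal of Complexity*, vol. 42, pp. 19–30, 2017.

A. Dassios, Y. Qu, and J. W. Lim, "Exact simulation of generalised Vervaat perpetuities," *Journal of Applied Probability*, vol. 56, pp. 57–75, 2019.

L. Devroye, "Simulating perpetuities," *Methodology and Computing in Applied Probability*, vol. 3, pp. 97–115, 2001.

L. Devroye, "The acceptance-complement method revisited," arXiv:2607.21275, 2026.

L. Devroye and O. Fawzi, "Simulating the Dickman distribution," *Statistics and Probability Letters*, vol. 80, pp. 242–247, 2010.

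J. A. Fill and M. L. Huber, "Perfect simulation of Vervaat perpetuities," *Electronic Journal of Probability*, vol. 15, pp. 96–109, 2010.

M. Knape and R. Neininger, "Appendix to 'Approximating perpetuities'," arXiv:1203.0679, 2012.

R. A. Kronmal and A. V. Peterson, "A variant of the acceptance-rejection method for computer generation of random variables," *Journal of the American Statistical Association*, vol. 76, pp. 446–451, 1981.

D. J. Murdoch and P. J. Green, "Exact sampling from a continuous state space," *Scandinavian Journal of Statistics*, vol. 25, pp. 483–502, 1998.

W. Vervaat, "On a stochastic difference equation and a representation of non-negative infinitely divisible random variables," *Advances in Applied Probability*, vol. 11, pp. 750–783, 1979.
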